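\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Problem}{Problem}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\sn}[2]{\|#1\|_{S_{#2}}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\title{Limits of the norm inequalities for\\ Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a stationary point of least squares nonnegative matrix factorization with $r$ terms, the product $X=UV^T$ is no larger than the data $A$ in the Frobenius norm. We study how far this extends to other unitarily invariant norms. In the spectral norm the inequality is \emph{reversed}: if $X\ne0$ and the bipartite graph of $A$ is connected, the ratio of the norms of $X$ and $A$ lies between $1$ and $(1+\sqrt r)/2$. The upper bound needs no connectedness, and a stationary point of an identity matrix attains it whenever $r$ is a square. In the Schatten $p$-norm the ratio is at most $r^{|1/2-1/p|}$. For large $r$, \emph{global} minimizers can reach this bound, up to a constant for $p\ge2$ and up to a power of $\ln r$ for $p<2$. We also show that Mirsky's theorem survives the nonnegativity constraints only with a loss of order exactly $\sqrt r$. A Frobenius minimizer is within $2+\sqrt{2r}$ of the optimum in every unitarily invariant norm, while for some data no factorization with $r$ terms is within $(1/2-o(1))\sqrt r$ of the optimum in both the spectral and the nuclear norm. A worst-case loss of order at least $\sqrt r/\ln R$ remains if $R$ terms are allowed, for $r\le R\le\exp(c\,r^{1/4})$ and a small constant $c$.
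\end{abstract}

\section{Introduction}

Low-rank models replace a large data matrix $A$ by a product $X=UV^T$ of two factors with $r$ columns. When the data and the factors are nonnegative, one speaks of Nonnegative Matrix Factorization (NMF) \cite{PT,LS}. The fit is most often done in the Frobenius norm. Without sign constraints, this choice costs nothing. The truncated Singular Value Decomposition (SVD) is optimal in all unitarily invariant norms at once \cite{Mirsky}, and it is no larger than $A$ in any of them.

Ho, Van Dooren and Blondel \cite[Section 3]{HVB} examined what remains of this picture for NMF. They showed that every stationary point, and hence every limit point of their Rank-one Residue Iteration (RRI), satisfies
\begin{equation}\label{eq:hvb}
\|A-X\|_F^2=\|A\|_F^2-\|X\|_F^2,\qquad\text{so that}\qquad\|X\|_F\le\|A\|_F .
\end{equation}
The inequality was known from Catral, Han, Neumann and Plemmons \cite{CHNP} for points where both gradients vanish. Such points are also stationary for the unconstrained problem, so that $X$ is then no larger than $A$ in any unitarily invariant norm. It is natural to ask whether (\ref{eq:hvb}) can be strengthened in the same way. We show that it cannot, and we measure the failure.

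In what follows, $\sn{M}{p}$ is the $\ell_p$-norm of the singular values of $M$. Thus $S_1$ is the nuclear norm, $S_2$ the Frobenius norm and $S_\infty$ the spectral norm. An arbitrary unitarily invariant norm is written $\ui{\cdot}$, and
$$\theta=\left|\frac12-\frac1p\right| .$$
Inequalities between matrices, the product $\circ$ and the parts $[M]_+$ and $[M]_-=[-M]_+$ are elementwise. The matrix of all ones is $J$, and $\N_r$ is the closed cone of sums of at most $r$ nonnegative rank-one matrices. Our results are the following.
\begin{itemize}
\item Every stationary point satisfies $\ui{X}\le\frac{1+\sqrt r}{2}\ui{A}$. In the spectral norm, the constant is attained when $r$ is a square (Theorem \ref{th:upper}).
\item If the bipartite graph of $A$ is connected and $X\neq0$, then $\sn{X}{\infty}\ge\sn{A}{\infty}$ (Theorem \ref{th:reverse}). Such a stationary point is therefore never worse than the best rank-one approximation.
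\item The worst ratio $\sn{X}{p}/\sn{A}{p}$ at a global minimizer is $\Theta(r^\theta)$ for $p\ge2$ (Theorem \ref{th:large}). For $p<2$ it is $r^\theta$ up to a power of $\ln r$, and some logarithmic loss is unavoidable (Theorems \ref{th:small} and \ref{th:log}). Hence $p=2$ is the only value for which the inequality in (\ref{eq:hvb}) holds with a constant independent of $r$.
\item The best factor within which one matrix of $\N_r$ can always be chosen optimal in all unitarily invariant norms lies between $(\frac12-o(1))\sqrt r$ and $2+\sqrt{2r}$ (Theorems \ref{th:error} and \ref{th:plane}). With $R$ terms, $r\le R\le\exp(c\,r^{1/4})$, the factor relative to the $r$-term optima is still at least $c\sqrt r/\ln R$, for an absolute constant $c>0$ (Theorem \ref{th:more}).
\end{itemize}

Beyond \cite{CHNP,HVB}, we know of no earlier bounds on these ratios. For unconstrained approximation, Gu \cite{Gu} shows that a nearly optimal Frobenius error forces a nearly optimal spectral error; our examples show that NMF behaves differently. Fawzi and Parrilo \cite{FP} study a nonnegative nuclear norm, which measures the terms of an exact factorization rather than the product of an approximate one. Zhang \cite{Zhang} constructs, for block diagonal data, spurious local minimizers whose product is the best rank-one approximation. Theorem \ref{th:reverse} shows that, for connected data, no nonzero stationary point is worse than that. Vandaele \cite{Van} proves that NMF is NP-hard for $r=2$ by embedding a signed rank-one problem in a nonnegative matrix. We also embed a signed problem, but by a different construction that works for large $r$. It rests on an entropy inequality in the spirit of Razborov's lemma \cite{Raz} and of the information-theoretic bounds on the nonnegative rank in \cite{BM,BP}.

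Section \ref{se:lowrank} recalls the unconstrained case and gives an elementary lemma. Section \ref{se:stat} treats stationary points and Section \ref{se:global} treats global minimizers. In Section \ref{se:error} we turn from the size of the approximation to the size of its error. The last section lists what is left open.

\section{Low-rank approximation in unitarily invariant norms}\label{se:lowrank}

Let $A_r$ be a truncated SVD of $A$ with $r$ terms. The benchmark for this paper is the following extension of the Eckart--Young theorem.

\begin{Theorem}[Mirsky \cite{Mirsky}]
For every unitarily invariant norm and every $Y$ of rank at most $r$, one has $\ui{A-A_r}\le\ui{A-Y}$.
\end{Theorem}

We use some standard facts \cite[Chapter IV]{Bhatia}. The dual of $S_p$ is $S_{p'}$, where $1/p+1/p'=1$. The sum $\|M\|_{[j]}$ of the $j$ largest singular values is a norm, with dual $\|M\|_{[j]}^*=\max(\sn{M}{\infty},\sn{M}{1}/j)$. By Fan's dominance theorem, an inequality between two matrices that holds in all the norms $\|\cdot\|_{[j]}$ holds in every unitarily invariant norm. Our first upper bounds come from a routine consequence of these facts.

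\begin{Lemma}\label{le:basic}
If $D$ has rank at most $k$ and $\|D\|_F^2\le\ip{M}{D}$, then
$$\ui{D}\le\frac{1+\sqrt k}{2}\,\ui{M}\qquad\text{and}\qquad\sn{D}{p}\le k^\theta\sn{M}{p}.$$
\end{Lemma}

\begin{proof}
We may assume $D\ne0$. Let $s$ be the largest singular value of $D$ and $t$ the sum of the others. For $k\ge2$ we have $2st\le(\sqrt k-1)s^2+t^2/(\sqrt k-1)$, and therefore
$$\sn{D}{\infty}\sn{D}{1}=s(s+t)\le\frac{1+\sqrt k}{2}\left(s^2+\frac{t^2}{k-1}\right)\le\frac{1+\sqrt k}{2}\|D\|_F^2 .$$
The outer inequality is trivial for $k=1$. Since $\|D\|_{[j]}\le\min(\sn{D}{1},j\sn{D}{\infty})$, we get
$$\|D\|_{[j]}\|D\|_{[j]}^*\le\sn{D}{\infty}\sn{D}{1}\le\frac{1+\sqrt k}{2}\ip{M}{D}\le\frac{1+\sqrt k}{2}\|M\|_{[j]}\|D\|_{[j]}^* .$$
Dividing by $\|D\|_{[j]}^*$ and applying Fan's theorem gives the first claim. The second follows from $\sn{D}{p}\sn{D}{p'}\le k^\theta\|D\|_F^2\le k^\theta\sn{M}{p}\sn{D}{p'}$.
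\end{proof}

\section{Stationary points}\label{se:stat}

We now impose the sign constraints.

\begin{Problem}[NMF]\label{pr:nmf}
For $A\in\mathbb{R}_+^{m\times n}$ and $1\le r<\min(m,n)$, minimize $\frac12\|A-UV^T\|_F^2$ over $U\in\mathbb{R}_+^{m\times r}$ and $V\in\mathbb{R}_+^{n\times r}$.
\end{Problem}

\begin{Definition}
A pair $U,V\ge0$ with product $X=UV^T$ is a stationary point if the two gradients $(X-A)V$ and $(X-A)^TU$ are nonnegative, and
$$U\circ\big((X-A)V\big)=0,\qquad V\circ\big((X-A)^TU\big)=0 .$$
\end{Definition}

We also apply the words stationary point and global minimizer to the product $X$. Every global minimizer is stationary. As observed in \cite{HVB}, summing the entries in the first equation gives
\begin{equation}\label{eq:orth}
\ip{A}{X}=\|X\|_F^2,
\end{equation}
from which (\ref{eq:hvb}) follows.

\subsection{Upper bounds}

\begin{Theorem}\label{th:upper}
Every stationary point of Problem \ref{pr:nmf} satisfies
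$$\ui{X}\le\frac{1+\sqrt r}{2}\,\ui{A}\qquad\text{and}\qquad\sn{X}{p}\le r^\theta\sn{A}{p}.$$
If $r$ is a square, there is an identity matrix $A$ with a stationary point for which the first bound is an equality in the spectral norm.
\end{Theorem}

\begin{proof}
The bounds follow from (\ref{eq:orth}) and Lemma \ref{le:basic}. The example is trivial for $r=1$, so let $r=q^2$ with $q\ge2$. Let the rows of $N$ be the indicator vectors of all $q$-element subsets of $\{1,\dots,r\}$, and let $A$ be the identity of order $\binom rq>r$. With $\beta=\binom{r-2}{q-2}$ we have $\binom{r-1}{q-1}=(q+1)\beta$, so that $N^TN=\beta(qI+J)$. Take $U=V=N/\sqrt{2q\beta}$. Then $U^TU=\frac12I+\frac1{2q}J$. Each row of $N$ sums to $q$, so both gradients are equal to
$$UU^TU-U=\frac{J-N}{2\sqrt{2q\beta}} .$$
This matrix is nonnegative and vanishes on the support of $U$. The point is thus stationary, and $\sn{X}{\infty}=\sn{U^TU}{\infty}=(1+q)/2$.
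\end{proof}

For $p<2$, the second bound can be lowered by a logarithmic factor.

\begin{Theorem}\label{th:log}
Let $r$ be sufficiently large and $k=\lfloor\ln r/(2\ln\ln r)\rfloor$. For $1\le p\le2$, every stationary point satisfies $\sn{X}{p}\le3(r/k)^\theta\sn{A}{p}$.
\end{Theorem}

\begin{proof}
Let $\pi$ be the Euclidean projection onto the cone generated by the columns of $V$. The stationarity conditions for $U$ say that each row of $X$ is the image under $\pi$ of the corresponding row of $A$. The map $\pi$ is nonexpansive and positively homogeneous.

The singular values of $A$ obey $\sigma_k^p\le\sn{A}{p}^p/k$, whence
$$\|A-A_k\|_F^2\le\sigma_k^{2-p}\sn{A}{p}^p\le k^{-2\theta}\sn{A}{p}^2 .$$
The unit sphere of the row space of $A_k$ has a $(1/k)$-net of at most $(3k)^k\le\sqrt r\le r/k$ points. Replace each row of $A_k$ by a vector of the same length in the nearest direction of the net. The resulting matrix $A'$ satisfies $\|A'\|_F\le\sn{A}{p}$ and $\|A-A'\|_F\le2k^{-\theta}\sn{A}{p}$.

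Apply $\pi$ to the rows of $A'$ to obtain $X'$. By homogeneity, $X'$ has rank at most $r/k$. The rows of $X-X'$ lie in the range of $V$, so this difference has rank at most $r$. Hence
$$\sn{X}{p}\le(r/k)^\theta\|X'\|_F+r^\theta\|X-X'\|_F\le(r/k)^\theta\|A'\|_F+r^\theta\|A-A'\|_F\le3(r/k)^\theta\sn{A}{p}.\qedhere$$
\end{proof}

\subsection{A reverse inequality}

Call $A$ \emph{connected} if the bipartite graph on its rows and columns, with an edge for each positive entry, is connected. Every positive matrix has this property.

\begin{Theorem}\label{th:reverse}
If $A$ is connected and $X=UV^T\ne0$ is a stationary point, then
$$\sn{X}{\infty}\ge\sn{A}{\infty}\qquad\text{and}\qquad\|A-X\|_F\le\|A-A_1\|_F .$$
If no column of $U$ or $V$ is zero, the first inequality is an equality exactly when both gradients vanish.
\end{Theorem}

\begin{proof}
Let $\sigma=\sn{X}{\infty}>0$. By the Perron--Frobenius theorem, there are unit vectors $y,z\ge0$ with $Xz=\sigma y$ and $X^Ty=\sigma z$. Since $\sigma z=VU^Ty$ and $\sigma y=UV^Tz$,
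\begin{equation}\label{eq:sub}
\sigma(\sigma y-Az)=\big((X-A)V\big)U^Ty\ge0,\qquad\sigma(\sigma z-A^Ty)=\big((X-A)^TU\big)V^Tz\ge0 .
\end{equation}
So $Az\le\sigma y$ and $A^Ty\le\sigma z$. Whenever $A_{ij}>0$, it follows that $y_i>0$ if and only if $z_j>0$. Connectedness gives $y,z>0$. For the same reason, nonnegative dominant singular vectors $a,b$ of $A$ are positive. Then
$$\sn{A}{\infty}(b^Tz+a^Ty)=a^TAz+b^TA^Ty\le\sigma(a^Ty+b^Tz),$$
which proves the first inequality. Equality holds exactly when both vectors in (\ref{eq:sub}) vanish. If there are no zero columns, $U^Ty$ and $V^Tz$ are positive, so this means that the two nonnegative gradients vanish. The second inequality follows from (\ref{eq:hvb}) and $\|X\|_F\ge\sigma\ge\sn{A}{\infty}$.
\end{proof}

\textbf{Remark 1}: For connected data and factors without zero columns, the spectral version of the inequality (\ref{eq:hvb}) is thus true in the case treated in \cite{CHNP} and false at \emph{every other} stationary point. Connectedness cannot be dropped, as $A=\diag(2,1)$ and $X=\diag(0,1)$ show.

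\section{Global minimizers}\label{se:global}

One could hope that only poor stationary points are inflated. We now show that the exponent $\theta$ is reached by all the global minimizers of suitable positive matrices.

\subsection{A family of kernels}

A \emph{kernel} on a finite set $S$ is a function $F$ on $S\times S$, which we identify with the matrix $\big(F(x,y)/|S|\big)$. Write $\E$ for the uniform average. Then $\ip{F}{G}=\E[FG]$, the trace of $F$ is the average of $F(x,x)$, and $F\otimes G$ is the kernel $F(a,b)G(x,y)$. The constant kernel $\one$ is an orthogonal projector of rank one, so that $|\E F|\le\sn{F}{\infty}$. Products, powers and bounds of kernels refer to their values as functions.

Fix $q\ge3$ and let $\mathcal Q=\{1,\dots,q\}^q$. Let $\delta_i(x,y)$ be $1$ if $x_i=y_i$ and $0$ otherwise, and put
$$K=\sum_{i=1}^q\delta_i,\qquad W=K-1,\qquad\Pi_j=\sum_{|S|=j}\ \prod_{i\in S}(q\delta_i-1).$$
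On one coordinate, $q\delta_i$ is the identity matrix and $q\delta_i-1$ projects onto the vectors of mean zero. The $\Pi_j$ are therefore mutually orthogonal projectors, of ranks $\binom qj(q-1)^j$; this is the usual decomposition of a product space \cite[Chapter 8]{OD}. We have $\Pi_0=\one$ and $\Pi_1=qW$. In particular, $W$ has $q(q-1)$ nonzero eigenvalues, all equal to $1/q$.

Each $\delta_i$ lies in $\N_q$, so $K\in\N_{q^2}$ and $K^2\in\N_{q^4}$. Finally, $K$ is binomial with parameters $q$ and $1/q$, which gives
\begin{equation}\label{eq:mom}
\E W=0,\qquad\E W^2=1-\frac1q,\qquad0\le\E W^3\le1,\qquad\E W^4\le4 .
\end{equation}

\subsection{The case $p\ge2$}

The data will be the noise operator of $\mathcal Q$,
\begin{equation}\label{eq:noise}
T_\rho=\prod_{i=1}^q(1-\rho+\rho q\delta_i)=\sum_{j=0}^q\rho^j\Pi_j,\qquad0<\rho<1 .
\end{equation}
This matrix is positive, symmetric, positive definite and doubly stochastic. A good approximation has to capture much of $\rho\Pi_1$, and a nonnegative one can do so only by having a large mean.

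\begin{Theorem}\label{th:large}
Let $r\ge9$ and $2\le p\le\infty$. There is a positive, symmetric, doubly stochastic matrix $A$ for which every global minimizer of Problem \ref{pr:nmf} satisfies
$$\sn{X}{p}\ge\sn{X}{\infty}\ge\frac{r^\theta}{200}\,\sn{A}{p}.$$
\end{Theorem}

\begin{proof}
Take $q=\lfloor\sqrt r\rfloor$, so that $\sqrt r\le4q/3$ and $r<q^q$. Let $\rho=q^{-2/p}/8$, $\tau=\rho q=q^{2\theta}/8$ and $A=T_\rho$. We have $\sn{A}{\infty}=1$, and for finite $p$
$$\sn{A}{p}^p=\big(1+(q-1)\rho^p\big)^q\le\exp(8^{-p}).$$
In all cases $\sn{A}{p}\le1.01$.

Let $X$ be a global minimizer, $s=\|X\|_F$ and $\mu=\E X$. The nonnegative multiples of $K=\Pi_0+\Pi_1/q$ lie in $\N_r$. Comparing $X$ with the best of them, and using (\ref{eq:hvb}), gives
\begin{equation}\label{eq:s}
s\ge\frac{\ip{A}{K}}{\|K\|_F}=\frac{1+\rho(q-1)}{\sqrt{2-1/q}}\ge\frac{\tau}{\sqrt2}.
\end{equation}
Next we expand (\ref{eq:orth}) by means of (\ref{eq:noise}). The terms with $j\ge2$ form a matrix of spectral norm $\rho^2$, so they contribute at most $\rho^2\sn{X}{1}\le\rho^2\sqrt r\,s\le\tau s/6$. For the term $j=1$ we use $W\le2+W^2/8$ and $X\ge0$. By (\ref{eq:mom}) and the Cauchy--Schwarz inequality, $\E[WX]\le2\mu+s/4$. Altogether,
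$$s^2\le\mu+\tau\E[WX]+\frac{\tau s}{6}\le(1+2\tau)\mu+\frac{5}{12}\tau s .$$
With (\ref{eq:s}), this yields
$$(1+2\tau)\mu\ge\left(\frac12-\frac{5}{12\sqrt2}\right)\tau^2\ge\frac{\tau^2}{5}.$$
If $\tau\ge1$, then $\sn{X}{\infty}\ge\mu\ge\tau/15$. If $\tau<1$, Theorem \ref{th:reverse} gives $\sn{X}{\infty}\ge1>\tau/15$. Since $\tau/15=q^{2\theta}/120\ge r^\theta/160$, the theorem follows.
\end{proof}

\textbf{Remark 2}: For $p=\infty$ and large $r$, the proof says that every row of $A$ sums to one, while the rows of its best NMF have average sum at least $\sqrt r/160$.

\textbf{Remark 3}: It is also shown in \cite{HVB} that $\|A-[A_r]_+\|_F\le\|A-A_r\|_F$. This bound, too, fails in the spectral norm. Take $A=T_{2/q}$ and $r=q^2-q+1$. Then $A_r=2K-1$ and $\sn{A-A_r}{\infty}=4/q^2$. Clipping adds the indicator of $K=0$, whose mean is $(1-1/q)^q\ge1/4$. As $A$ and $A_r$ have the same mean,
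$$\sn{A-[A_r]_+}{\infty}\ge\frac14\ge\frac r{16}\sn{A-A_r}{\infty}.$$

\subsection{Embedding a signed matrix}

For $p<2$ we need data of low rank whose best approximation has many sizeable singular values. Taking the positive part of a signed matrix has this effect, and we will make NMF imitate that operation. The reason why this is possible is that $W$ can be added to a constant kernel with few terms, but cannot be subtracted from it. The next lemma expresses the second fact. The idea of passing from entropy to the Hellinger distance, one coordinate at a time, comes from \cite{BJKS,BP}.

\begin{Lemma}\label{le:entropy}
Let $R\ge2$. Every kernel $Z\in\N_R$ on $\mathcal Q$ satisfies
$$\ip{W}{Z}\ge-\frac2q\left(3\,\E Z\,\ln R+\frac{\|Z\|_F}{R}\right).$$
\end{Lemma}

\begin{proof}
For $f\ge0$ of mean one, let $\Ent f=\E[f\ln f]$. From $t\ln t\ge2t-2\sqrt t$ we get $\E(\sqrt f-1)^2\le\Ent f$. If $\alpha,\beta\ge0$ have mean one and $h=\E(\sqrt\alpha-\sqrt\beta)^2$, then
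$$\E[\alpha\beta]\ge\big(\E\sqrt{\alpha\beta}\big)^2=(1-h/2)^2\ge1-h\ge1-2\Ent\alpha-2\Ent\beta .$$
Now let $f,g\ge0$ be functions of mean one on $\mathcal Q$. Let $\alpha_i$ and $\beta_i$ be their averages over all coordinates except the $i$th. The subadditivity of Shannon entropy says that $\sum_i\Ent\alpha_i\le\Ent f$, and likewise for $g$. Hence the kernel $F(x,y)=f(x)g(y)$ satisfies
\begin{equation}\label{eq:rankone}
\ip{W}{F}=\frac1q\sum_{i=1}^q\big(\E[\alpha_i\beta_i]-1\big)\ge-\frac2q(\Ent f+\Ent g)=-\frac2q\Ent F .
\end{equation}

We may assume $Z\ne0$. Write $Z=\sum_t\mu_tF_t$ with at most $R$ kernels $F_t$ of this form and $\mu_t>0$, and put $\mu=\sum_t\mu_t=\E Z$. Using $F_t\le Z/\mu_t$ and then Jensen's inequality, we find
$$\sum_t\mu_t\Ent F_t\le\E\left[Z\ln\frac Z\mu\right]+\sum_t\mu_t\ln\frac{\mu}{\mu_t}\le\mu\ln\frac{\|Z\|_F^2}{\mu^2}+\mu\ln R=3\mu\ln R+2\mu\ln\frac{\|Z\|_F}{R\mu}.$$
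The last term is at most $\|Z\|_F/R$, because $2\ln t\le t$. Summing (\ref{eq:rankone}) with the weights $\mu_t$ finishes the proof.
\end{proof}

Let $\Gamma$ be a set of $\ell$ elements, let $\gamma\ge3$ and put $C=\gamma+K^2/\gamma$. To each kernel $G$ on $\Gamma$ we associate the kernel
$$L(G)=\one\otimes C+G\otimes W\qquad\text{on }\Gamma\times\mathcal Q .$$

\begin{Lemma}\label{le:embed}
Let $B$ be a kernel on $\Gamma$ with values in $[-1,1]$, and let $D=[B]_-\otimes W$.
\begin{itemize}
\item[(a)] $L(B)$ is positive, $\|L(B)\|_F\le2\gamma$, $\E L(B)\le\gamma+1$ and $0\le\ip{W}{C}\le3/\gamma$.
\item[(b)] If $0\le G\le2$, then $L(G)\in\N_k$ with $k=\ell(q^2+1)+q^4$.
\item[(c)] If $X\in\N_R$ with $R\ge2$, then $\ip{D}{X}\ge-\frac2q\big(3\,\E X\ln R+\|X\|_F/R\big)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Positivity follows from $|W|\le1+K\le1+\gamma/4+K^2/\gamma<C$. Since $K^2=W^2+2W+1$, the moments (\ref{eq:mom}) give $\|K^2\|_F\le5$, $\E K^2\le2$ and $0\le\E[WK^2]\le3$. These imply the three estimates.

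(b) We have $L(G)=(\gamma-G)\otimes\one+G\otimes K+\one\otimes K^2/\gamma$, and every nonnegative kernel on $\Gamma$ lies in $\N_\ell$.

(c) For $a,b\in\Gamma$, the block $X_{ab}$ is a kernel on $\mathcal Q$ that lies in $\N_R$. The number $\ip{D}{X}$ is the average of $[B]_-(a,b)\ip{W}{X_{ab}}$, with $0\le[B]_-\le1$. We apply Lemma \ref{le:entropy} to each block. The average of $\E X_{ab}$ is $\E X$, and the average of $\|X_{ab}\|_F$ is at most $\|X\|_F$.
\end{proof}

\subsection{The case $p\le2$}

\begin{Theorem}\label{th:small}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $r$, there is a positive symmetric matrix $A$ of rank $O(\ln^{40}r)$ for which every global minimizer of Problem \ref{pr:nmf} satisfies
$$\sn{X}{p}\ge c\,\frac{r^\theta}{\ln^{17}r}\,\sn{A}{p}\qquad\text{for all }1\le p\le2 .$$
\end{Theorem}

\begin{proof}
All implied constants are absolute. Let $d=4h+2$ be the largest integer of this form such that $2^d(q^2+1)+q^4\le r$, where $q=d^{10}$. Then $r=\Theta(2^dq^2)$ and $\ln r=\Theta(d)$. Take
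$$\gamma=d^5,\qquad\Gamma=\{-1,1\}^d,\qquad B(a,b)=\frac{a^Tb}{d},\qquad A=L(B).$$
The order $2^dq^q$ of $A$ exceeds $r$, and its rank is at most $1+q^4+dq^2$. The kernels $\one$, $K^2$, $B$ and $W$ are positive semidefinite, and hence so is $A$. Therefore
\begin{equation}\label{eq:trace}
\sn{A}{p}\le\sn{A}{1}=\operatorname{trace}A=\gamma+q^2/\gamma+q-1\le3d^{15}.
\end{equation}

We first locate the minimizers. By Lemma \ref{le:embed}(b), the matrix $Y=L([B]_+)$ lies in $\N_r$, and $A-Y=-D$. A global minimizer satisfies $\|A-X\|_F\le\|A-Y\|_F$, which can be rewritten as
$$\|X-Y\|_F^2\le2\ip{A-Y}{X-Y}=2\ip{D}{Y}-2\ip{D}{X}.$$
Since $[B]_-$ and $[B]_+$ have disjoint supports, $\ip{D}{Y}=\E[B]_-\,\ip{W}{C}\le3/\gamma$. Moreover, $\E X\le\|X\|_F\le\|A\|_F\le2\gamma$ by (\ref{eq:hvb}). Lemma \ref{le:embed}(c) now gives
\begin{equation}\label{eq:close}
\|X-Y\|_F^2\le\frac6\gamma+\frac{8\gamma}{q}(3\ln r+1)=O(d^{-4}).
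\end{equation}

We next compute part of the spectrum of $[B]_+$. This kernel depends only on $z=a\circ b$. Each character $\chi_S(z)=\prod_{i\in S}z_i$ is thus an eigenvector, with eigenvalue $\frac1d\E\big[\chi_S(z)\,[z_1+\dots+z_d]_+\big]$. Consider the $M=\binom{4h}{2h}$ sets $S=\{1,2\}\cup S'$, where $S'$ has $2h$ elements taken from $\{3,\dots,d\}$. The sum $w=z_3+\dots+z_d$ is even, and averaging over $z_1,z_2$ produces the factor
$$\tfrac14\big([w+2]_+-2[w]_++[w-2]_+\big),$$
which is $1/2$ for $w=0$ and zero otherwise. The sum of $\chi_{S'}$ over the $(z_3,\dots,z_d)$ with $w=0$ is the coefficient of $t^{2h}$ in $(1-t)^{2h}(1+t)^{2h}$, namely $(-1)^h\binom{2h}{h}$. These $M$ eigenvalues are therefore all equal to $(-1)^h\lambda$, where
$$\lambda=\frac{1}{2d}\,2^{-4h}\binom{2h}{h}.$$
Stirling's formula gives $M=\Theta(2^d/\sqrt d)$ and $\lambda\sqrt M=\Theta(d^{-7/4})$.

Let $P$ be the orthogonal projector onto these characters and $T=(-1)^hP\otimes W$. Since $\ip{P}{\one}=0$, we have $\ip{T}{Y}=\lambda M\|W\|_F^2$, while $\|T\|_F=\sqrt M\|W\|_F$. By (\ref{eq:close}), for large $r$,
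$$\frac{\ip{T}{X}}{\|T\|_F}\ge\lambda\sqrt M\,\|W\|_F-\|X-Y\|_F=\Omega(d^{-7/4}).$$
The matrix $T$ has $k=Mq(q-1)=\Theta(r/\sqrt d)$ nonzero singular values, all equal. Hence $\sn{T}{p'}=k^{-\theta}\|T\|_F$, and, as $\theta\le1/2$,
$$\sn{X}{p}\ge\frac{\ip{T}{X}}{\sn{T}{p'}}=\Omega(r^\theta d^{-2}).$$
Comparing with (\ref{eq:trace}) proves the theorem.
\end{proof}

\section{Approximation error in other norms}\label{se:error}

We now ask how much of Mirsky's theorem survives. For fixed $r$, let
$$e_p(A)=\min_{Y\in\N_r}\sn{A-Y}{p}.$$

\subsection{The Frobenius minimizer}

\begin{Theorem}\label{th:error}
Let $X$ be a global minimizer of Problem \ref{pr:nmf}. For every $Y\in\N_r$ and every unitarily invariant norm, $\ui{A-X}\le(2+\sqrt{2r})\,\ui{A-Y}$. Moreover,
$$\sn{A-X}{p}\le\big(1+2(2r)^\theta\big)\,e_p(A).$$
\end{Theorem}

\begin{proof}
The matrix $X-Y$ has rank at most $2r$, and optimality gives $\|X-Y\|_F^2\le\ip{2(A-Y)}{X-Y}$. Apply Lemma \ref{le:basic} and the triangle inequality.
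\end{proof}

The exponent $\theta$ is best possible for every $p$. Indeed, $\sn{A-X}{p}\ge\sn{X}{p}-\sn{A}{p}$ and $e_p(A)\le\sn{A}{p}$, so Theorems \ref{th:large} and \ref{th:small} apply. For $p\ne2$ and large $r$, the best NMF of those matrices is a worse $S_p$-approximation than the zero matrix, by a factor $r^{\theta-o(1)}$.

\subsection{Arbitrary factorizations with $r$ terms}

Some other matrix of $\N_r$ might still be good in all norms. The next theorem rules this out. Its proof adds a small identity block to make a factorization rigid, as in the separability condition of \cite{DS}.

\begin{Theorem}\label{th:plane}
Let $q$ be a prime with $q^2+q+1\le r$, and let $0<\kappa<q^2/(2q+1)$. There is a nonnegative symmetric matrix $A$, of order between $r+1$ and $2r$, such that no $X\in\N_r$ satisfies both
\begin{equation}\label{eq:both}
\sn{A-X}{\infty}\le\kappa\,e_\infty(A)\qquad\text{and}\qquad\sn{A-X}{1}\le\kappa\,e_1(A).
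\end{equation}
In particular, one can take $\kappa=(\frac12-o(1))\sqrt r$ as $r\to\infty$.
\end{Theorem}

\begin{proof}
Put $\nu=q^2+q+1$. Let $N$ be the incidence matrix of the projective plane of order $q$, completed with zero columns to size $\nu\times r$. Then $NN^T=qI+J$, and each nonzero column of $N$ contains $q+1$ ones. The $\nu\times\nu$ matrix $Q=(q+1)I-J$ therefore satisfies
\begin{equation}\label{eq:cert}
QN\le0,\qquad\ip{QN}{N}=0,\qquad\operatorname{trace}Q=q\nu .
\end{equation}
For $\eta,\epsilon>0$, define
$$Y=\begin{pmatrix}\eta I_r\\N\end{pmatrix}\begin{pmatrix}\eta I_r\\N\end{pmatrix}^T,\qquad A=Y+\epsilon\begin{pmatrix}0&0\\0&I_\nu\end{pmatrix}.$$
Both $Y$ and $(1+\epsilon/q)Y$ lie in $\N_r$, and
$$A-(1+\epsilon/q)Y=-\frac\epsilon q\begin{pmatrix}\eta^2I&\eta N^T\\\eta N&J\end{pmatrix}.$$
Hence $e_\infty(A)\le\epsilon$ and $e_1(A)\le\epsilon\,\omega$, where $\omega$ depends on $\eta$ but not on $\epsilon$, and tends to $\nu/q$ as $\eta\to0$. By the assumption on $\kappa$, we can fix $\eta$ so small that
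\begin{equation}\label{eq:eta}
\kappa\big((q+1)\omega+\nu\big)<q\nu .
\end{equation}

Suppose that (\ref{eq:both}) has a solution $X=UV^T$ for arbitrarily small $\epsilon$. Below, implied constants do not depend on $\epsilon$. We have $X=Y+O(\epsilon)$. Split $U$ and $V$ into their first $r$ rows $U_1,V_1$ and their remaining rows $U_2,V_2$, so that $U_1V_1^T=\eta^2I+O(\epsilon)$.

For each $i\le r$ there is a column $t(i)$ with $U_{i,t(i)}V_{i,t(i)}\ge\eta^2/(2r)$. If two indices $i\ne j$ had the same column $t$, we would get
$$\frac{\eta^4}{4r^2}\le(U_{it}V_{jt})(U_{jt}V_{it})\le X_{ij}X_{ji}=O(\epsilon^2),$$
which is impossible for small $\epsilon$. After permuting and rescaling the columns, we may thus assume $U_{ii}=V_{ii}\ge\eta/\sqrt{2r}$. The bounds $U_{ji}V_{ii}\le X_{ji}$ and $U_{ii}V_{ji}\le X_{ij}$ show that the off-diagonal entries of $U_1$ and $V_1$ are $O(\epsilon)$. Consequently $U_1$ and $V_1$ are $\eta I+O(\epsilon)$. The off-diagonal blocks of $X$ then show that $U_2$ and $V_2$ are $N+O(\epsilon)$.

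It follows that $U_2V_2^T=U_2N^T+NV_2^T-NN^T+O(\epsilon^2)$. By (\ref{eq:cert}) and the nonnegativity of the factors,
$$\ip{Q}{U_2V_2^T}=\ip{QN}{U_2+V_2}+O(\epsilon^2)\le O(\epsilon^2).$$
Let $\Delta$ be the lower right block of $A-X$. Using (\ref{eq:cert}) again, we obtain
$$\epsilon q\nu-O(\epsilon^2)\le\ip{Q}{\Delta}\le(q+1)\sn{\Delta}{1}+\nu\sn{\Delta}{\infty}\le\epsilon\kappa\big((q+1)\omega+\nu\big).$$
This contradicts (\ref{eq:eta}) for small $\epsilon$. The last statement follows from the prime number theorem, which provides $q=(1-o(1))\sqrt r$.
\end{proof}

\subsection{Factorizations with more terms}

The preceding matrix has an exact factorization with $2r$ terms. With Lemma \ref{le:embed} we can build an example in which even a superpolynomial number of terms does not resolve the conflict. The optima $e_1$ and $e_\infty$ still refer to $r$ terms.

\begin{Theorem}\label{th:more}
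There is an absolute constant $c>0$ such that, whenever $2\le r\le R\le\exp(c\,r^{1/4})$, there is a positive symmetric matrix $A$ for which every $X\in\N_R$ satisfies
$$\sn{A-X}{p}>c\,\frac{\sqrt r}{\ln R}\,e_p(A)\qquad\text{for $p=1$ or for $p=\infty$.}$$
\end{Theorem}

\begin{proof}
Take $\gamma=12$ and $q=\lceil1000\ln R\rceil$. If $c$ is small enough, then $q^4\le r/2$. Let $\ell$ be the largest power of two with $\ell(q^2+1)+q^4\le r$, so that $\ell\ge r/(8q^2)\ge2$. Let $H$ be the kernel whose values are the entries $\pm1$ of the Sylvester--Hadamard matrix of order $\ell$. Its singular values all equal $1/\sqrt\ell$, and $\E H=1/\ell$. Put $A=L(H)$.

By Lemma \ref{le:embed}(b), both $L(0)$ and $L(\one+H)$ lie in $\N_r$. Therefore
\begin{equation}\label{eq:two}
e_\infty(A)\le\sn{H\otimes W}{\infty}=\frac1{q\sqrt\ell},\qquad e_1(A)\le\sn{\one\otimes W}{1}\le q .
\end{equation}
Suppose that some $X\in\N_R$ satisfies (\ref{eq:both}) with $\kappa=\sqrt\ell/20$. Then $\Delta=A-X$ obeys
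$$\sn{\Delta}{\infty}\le\frac1{20q},\qquad\sn{\Delta}{1}\le\frac{q\sqrt\ell}{20},\qquad\|\Delta\|_F^2\le\sn{\Delta}{\infty}\sn{\Delta}{1}\le\sqrt\ell .$$
Consider $D=[H]_-\otimes W=\frac12(\one-H)\otimes W$. The norms computed in (\ref{eq:two}) give
\begin{equation}\label{eq:dual}
|\ip{D}{\Delta}|\le\tfrac12\big(\sn{\one\otimes W}{1}\sn{\Delta}{\infty}+\sn{H\otimes W}{\infty}\sn{\Delta}{1}\big)\le0.05 .
\end{equation}

On the other hand, Lemma \ref{le:embed}(a) gives $\E X\le\E A+\sn{\Delta}{\infty}\le14$ and $\|X\|_F\le24+\ell^{1/4}\le R$. By part (c) of that lemma,
$$\ip{D}{X}\ge-\frac2q(42\ln R+1)\ge-0.09 .$$
We also have $\E[H]_-\ge1/4$, $\ip{W}{C}\le1/4$ and $\|W\|_F^2\ge0.99$, so that
$$\ip{D}{A}=\E[H]_-\,\big(\ip{W}{C}-\|W\|_F^2\big)\le-0.185 .$$
Thus $\ip{D}{\Delta}\le-0.095$, which contradicts (\ref{eq:dual}). It remains to note that $\kappa\ge\sqrt r/(60q)\ge c\sqrt r/\ln R$ when $c$ is small enough.
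\end{proof}

\section{Conclusion}

The norm inequality of \cite{HVB} is specific to the Frobenius norm. In the spectral norm it is reversed at all nonzero stationary points of connected data. In every Schatten norm with $p\neq2$ it can fail by a factor $r^{|1/2-1/p|-o(1)}$, even at global minimizers, so a better algorithm for Problem \ref{pr:nmf} would not restore it. Nor would a different cost function restore Mirsky's theorem, since a loss of order $\sqrt r$ can be forced on every factorization with $r$ terms.

These are worst-case statements. The matrices of Section \ref{se:global} are very large, and we have not optimized the constants. Three quantities remain undetermined: the best spectral constant for stationary points when $r$ is not a square, the exact logarithmic factor for $p<2$, and the constant between $1/2$ and $\sqrt2$ in front of $\sqrt r$ in Section \ref{se:error}.

\end{document}
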